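# GENERIC LINEAR CONVERGENCE OF HYBRID ALTERNATING METHODS TO LOCAL MINIMIZERS IN TENSOR DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the hybrid alternating extra-gradient and Newton's method (HAEN) of Zhang and Yang, and its regularized version (HRAEN), which includes regularized alternating least-squares. Suppose that the number $R$ of components is at most the second largest dimension of the tensor, and that every dimension is at least $\min\{R,3\}$. We prove that, for almost every tensor and almost every starting point, HRAEN either tends to infinity or converges linearly to a nondegenerate local minimizer. For tensors of order at most six, with no restriction on the rank, the data or the starting point, HRAEN converges if and only if its rank-one terms stay bounded. The result on local minimizers also holds for HAEN when the partial Hessians are nonsingular at one accumulation point.

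**Key words:** *alternating least-squares, extra-gradient, degenerate saddle point, linear convergence, Łojasiewicz inequality, tensor decomposition*

**Mathematics Subject Classification:** *15A69, 65K05, 90C26*

## 1 Introduction

This paper concerns alternating methods for the canonical polyadic decomposition (CPD) problem

$$
\text{minimize}\quad F(\boldsymbol X)=\frac12\Big\|\mathscr A-\sum_{s=1}^R\boldsymbol x_{1,s}\circ\cdots\circ\boldsymbol x_{d,s}\Big\|_F^2,\qquad \boldsymbol x_{i,s}\in\mathbb R^{n_i},\tag{1.1}
$$

where $\mathscr A\in\mathbb R^{n_1\times\cdots\times n_d}$, $d\ge3$ and $n_i\ge2$.

Alternating least-squares (ALS) [5, 10] minimizes $F$ over one factor matrix at a time, and its regularized version (RALS) [15] adds a proximal term. Zhang and Yang [21] generalized these methods to HAEN and HRAEN. Their main theorem [21, Theorem 5.8] asserts that a bounded sequence of iterates converges to a stationary point.

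For RALS the same conclusion is due to Wang, Navasca and Kindermann [19], with a rate that depends on an unknown Łojasiewicz exponent. Yang [20] proved that ALS converges if the partial Hessians are positive definite at an accumulation point. Linear rates are known near minimizers that are assumed to be nondegenerate [18, 19], and near incoherent exact decompositions [11]. For generic tensors, they are known in the rank-one problem [12] and under orthogonality constraints [13]. Hu and Ye [13] also restrict the location of the stationary points for generic third-order tensors when $R=2$.

Many descent methods, including block methods, avoid stationary points with a negative Hessian eigenvalue from almost every starting point [14, 16, 17]. For (1.1) this does not give convergence to local minimizers. Appending a zero component to a local minimizer with $R-1$ components produces a stationary point with positive semidefinite Hessian, and this point is a saddle unless its residual is zero. Avoidance of certain degenerate saddles by gradient flows was obtained in [2] by a blow-up construction.

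We strengthen the theorem of [21] in two ways.

1. **A stronger conclusion (Theorem 6.6).** Assume that
$$
\text{at least two of the } n_i \text{ are}\ \ge R,\qquad\text{and}\qquad n_i\ge\min\{R,3\}\ \text{ for all } i.\tag{1.2}
$$
For almost every tensor and almost every starting point, HRAEN, and RALS in particular, either tends to infinity or converges linearly to a nondegenerate local minimizer. Nothing is assumed about the limit.

2. **A necessary and sufficient hypothesis (Theorem 6.2).** For $d\le6$, and for every rank, tensor and starting point, HRAEN converges if and only if its rank-one terms stay bounded. Thus it cannot diverge merely through a drift in the scaling of the factors.

These results cover all tensor sizes, ranks and step-size parameters in the experiments of [21]. To prove the first, we classify the second-order stationary points of a generic tensor: each is a nondegenerate local minimizer, possibly padded with zero components. A volume argument then shows that the padded points attract only a null set.

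Two points in [21] need care. The step-size range printed there is too wide (Example 7.1), and we use a corrected one. Also, for HAEN, the constant in [21, Lemma 5.2] depends on the smallest positive eigenvalues of the partial Hessians, which boundedness does not control. For HAEN we therefore use the hypothesis of [20].

Sect. 2 fixes the notation, and Sect. 3 recalls the methods. Sect. 4 treats a single sweep, and Sect. 5 classifies the second-order stationary points. The theorems are proved in Sect. 6. Sect. 7 gives two examples, and Sect. 8 concludes.

## 2 Preliminary

Norms are Euclidean or Frobenius norms, or operator norms for linear maps. The letters $c,C$ denote positive constants that may change from line to line and never depend on the iteration number. "Null" and "almost every" refer to Lebesgue measure.

**Model description.** Write $X_i=(\boldsymbol x_{i,1},\dots,\boldsymbol x_{i,R})$ and $\boldsymbol X=(X_1,\dots,X_d)\in\mathbb R^N$, and put

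$$
\mathscr T_s=\boldsymbol x_{1,s}\circ\cdots\circ\boldsymbol x_{d,s},\qquad [\![\boldsymbol X]\!]=\sum_s\mathscr T_s,\qquad \mathscr E=[\![\boldsymbol X]\!]-\mathscr A .
$$

A *rescaling* multiplies the $d$ vectors of each term $\mathscr T_s$ by positive numbers with product one. It does not change $F$.

**Khatri-Rao product.** Let $M_{-i}$ be the matrix with columns $\boldsymbol m_{i,s}=\bigotimes_{j\ne i}\boldsymbol x_{j,s}$. The partial gradient is $\nabla_iF=E_{(i)}M_{-i}$, where $E_{(i)}$ is the mode-$i$ unfolding of $\mathscr E$. The partial Hessian is $H_i=M_{-i}^\top M_{-i}$.

**Hessian.** Let $J=J(\boldsymbol X)$ be the derivative of $\boldsymbol X\mapsto[\![\boldsymbol X]\!]$. Then

$$
\nabla F=J^\top\mathscr E,\qquad \nabla^2F=J^\top J+Q .
$$

The only nonzero blocks of $Q$ couple $\boldsymbol x_{i,s}$ with $\boldsymbol x_{j,s}$ for $i\ne j$. This block, denoted $Q^s_{ij}$, is the contraction of $\mathscr E$ with the vectors $\boldsymbol x_{l,s}$, $l\ne i,j$.

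A point is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$. It is a *nondegenerate local minimizer* if, in addition, all its terms are nonzero and $\ker\nabla^2F$ is the tangent space to its rescalings.

**Łojasiewicz inequality** (see [1]). Every $\boldsymbol X^*$ has a neighborhood on which, with $F^*=F(\boldsymbol X^*)$ and some $\theta\in[1/2,1)$,

$$
|F-F^*|^\theta\le C\|\nabla F\|.\tag{2.1}
$$

The exponent may be increased. By a finite covering, given a compact set and any number $F^*$, such an inequality holds at all points of the set where $|F-F^*|$ is small enough.

**Other tools.** A semialgebraic set is a finite union of smooth manifolds [4]. We use Sard's theorem and its parametric form [9]: if $0$ is a regular value of a smooth function $\psi(b,x)$, then it is a regular value of $\psi(b,\cdot)$ for almost every $b$. Lipschitz maps are differentiable almost everywhere. If a Lipschitz map $\psi$ of $\mathbb R^m$ is injective on a measurable set $S$, then $|\psi(S)|=\int_S|\det D\psi|$, where $|\cdot|$ denotes measure [8].

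## 3 The Methods and Their Step-Sizes

Fix $\alpha\ge0$. Sweep $k$ leads from $\boldsymbol X^{(k)}$ to $\boldsymbol X^{(k+1)}$ by updating the blocks $i=1,\dots,d$ in turn. With all quantities evaluated at the current point and $\hat H=H_i+\alpha I$, the update of [21] is

$$
\bar X_i=X_i-\beta\nabla_iF,\qquad X_i^+=X_i-\omega\big(\bar X_i\hat H-A_{(i)}M_{-i}-\alpha X_i\big)\hat H^\dagger ,
$$

where $\beta=\beta_i^{(k)}$ and $\omega=\omega_i^{(k)}$. Equivalently,

$$
X_i^+=X_i-\nabla_iF\,P,\qquad P=\omega(I-\beta\hat H)\hat H^\dagger.\tag{3.1}
$$

This is HAEN if $\alpha=0$ and HRAEN if $\alpha>0$. RALS is the case $\alpha>0$, $\beta=0$, $\omega=1$. Put

$$
\Omega=\{\boldsymbol X:H_i+\alpha I\succ0\text{ for all }i\}.
$$

For HRAEN, $\Omega$ is the whole space. We use two conditions on the step-sizes.

**(S1)** There is a fixed $\epsilon\in(0,1)$ such that $\beta\ge0$, $0<\omega\le1/\epsilon$, and $\epsilon\le\omega(1-\beta\lambda)\le2-\epsilon$ for every nonzero eigenvalue $\lambda$ of $\hat H$.

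**(S2)** The step-sizes $\beta_i^{(k)},\omega_i^{(k)}$ are prescribed functions of $\hat H$ satisfying (S1). They are Lipschitz on compact sets of positive definite matrices, uniformly in $k$. For each $i$ and $k$, the matrices $\hat H$ and $I-H_iP$ are invertible for almost every $\boldsymbol X$.

**Remark 3.1.** The experiments of [21] use the rule $\beta=b/\lambda_{\max}(\hat H)$ with constants $b\in[0,1)$ and $\omega\in(0,2)$. This rule satisfies (S1) and the Lipschitz requirement.

For $\alpha>0$ it satisfies (S2), because on each ray $\{t\boldsymbol X\}$ the determinant of $I-H_iP$ is a rational function of $t$ that equals $1$ at $t=0$.

For $\alpha=0$ it satisfies (S2) if (1.2) holds and $\omega(1-b)\ne1$; in [21], $\omega(1-b)=4/3$. Indeed, by (1.2) there is a point with $H_i=I$, so $H_i\succ0$ almost everywhere. There $I-H_iP=(1-\omega)I+\omega bH_i/\lambda_{\max}(H_i)$, which is invertible if $b=0$. If $b>0$, singularity forces $\det(H_i\otimes I-\kappa I\otimes H_i)=0$, where $\kappa=(\omega-1)/(\omega b)\ne1$. This polynomial equation fails where $H_i=I$, so it defines a null set.

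## 4 One-Step Properties

The first property is the descent estimate of [21, Sect. 4], in the range (S1).

**Proposition 4.1.** *Assume* (S1) *and put $\Delta=X_i^+-X_i$. Then*

$$
F-F^+\ge\frac\epsilon4\|\Delta\hat H^{1/2}\|^2=\frac\epsilon4\big(\|\mathscr E^+-\mathscr E\|^2+\alpha\|\Delta\|^2\big).
$$

*If $\hat H\succ0$, then also $\|\nabla_iF\,\hat H^{-1/2}\|\le\epsilon^{-1}\|\Delta\hat H^{1/2}\|$.*

*Proof.* The rows of $\nabla_iF$ lie in $\operatorname{im}\hat H$, so $\nabla_iF=-\Delta P^\dagger$. Since $F$ is quadratic in $X_i$, we have $F-F^+=\langle\Delta(P^\dagger-H_i/2),\Delta\rangle$. The matrix $P^\dagger$ commutes with $\hat H$, and $\hat H/(2-\epsilon)\preceq P^\dagger\preceq\hat H/\epsilon$. Both claims follow. □

For $\alpha>0$ we shall also use the identity

$$
P=\tau I-\frac\omega\alpha\hat H^{-1}H_i,\qquad \tau=\omega\Big(\frac1\alpha-\beta\Big)\in\Big[\frac\epsilon\alpha,\frac1{\epsilon\alpha}\Big].\tag{4.1}
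$$

Let $f$ be analytic near a closed ball $\mathcal B$ centered at $0\in\mathbb R^N$, with $\nabla f(0)=0$, and write $K=\nabla^2f$. We call a sequence of maps $\Phi_k$ on $\mathcal B$ a *descent system* for $f$ if

$$
\Phi_k(z)=z-G_k(z)\nabla f(z),\qquad G_k+G_k^\top-G_k^\top KG_k\succeq cI,\tag{4.2}
$$

where the matrices $G_k$ are bounded and Lipschitz uniformly in $k$. The inequality implies $\|G_k^{-1}\|\le C$.

**Proposition 4.2.** *Assume* (S2).

(i) *The preimage of a null set under a sweep is null.*

(ii) *Let $\boldsymbol X^*\in\Omega$ be stationary, and let $z=\chi(\boldsymbol X)$ be analytic local coordinates with $\chi(\boldsymbol X^*)=0$. On a small ball, the sweeps form a descent system for $f=F\circ\chi^{-1}$.*

*Proof.* (i) For almost every value of the other blocks, (3.1) is an affine map of $X_i$ with invertible linear part $X_i\mapsto X_i(I-H_iP)$. Apply Fubini's theorem to each update.

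(ii) The updates fix $\boldsymbol X^*$ and are uniformly Lipschitz near it. Start a sweep at $\boldsymbol X$, and let $\boldsymbol X^{i-1}$ be the point before update $i$. The increments satisfy

$$
\Delta_iP_i^{-1}=-\nabla_iF(\boldsymbol X^{i-1})=-\nabla_iF(\boldsymbol X)-\sum_{j<i}\bar K_{ij}\Delta_j,
$$

where $\bar K_{ij}$ is the average of $\nabla^2_{ij}F$ on the segment $[\boldsymbol X,\boldsymbol X^{i-1}]$. Hence the sweep has increment $-W_k^{-1}\nabla F(\boldsymbol X)$, where $W_k$ is block lower triangular, with diagonal blocks $P_i^{-1}$ and lower blocks $\bar K_{ij}$. Both $W_k$ and $W_k^{-1}$ are uniformly bounded and Lipschitz.

In the coordinates $z$, the sweep has the form (4.2) with

$$
G_k=\overline{D\chi}\;W_k^{-1}\,(D\chi)^\top,\tag{4.3}
$$

where $\overline{D\chi}$ is the average of $D\chi$ on the segment from $\boldsymbol X$ to its image. At $\boldsymbol X^*$, the matrix $W_k+W_k^\top-\nabla^2F$ is block diagonal, with blocks $2P_i^{-1}-H_i\succeq cI$. The inequality in (4.2) follows at $0$ by congruence, and near $0$ by the uniform Lipschitz bounds. □

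## 5 Second-Order Stationary Points

In this section we assume (1.2), and number the modes so that $n_1,n_2\ge R$.

Let $\boldsymbol U=(U_1,\dots,U_d)$ be a tuple of factor matrices with $r$ columns, $0\le r\le R$. Write its terms as $\boldsymbol a_t\circ\boldsymbol b_t\circ\mathscr C_t$, where $\mathscr C_t=\boldsymbol u_{3,t}\circ\cdots\circ\boldsymbol u_{d,t}$. We call $\boldsymbol U$ *regular* if $U_1,U_2$ have rank $r$ and the $\mathscr C_t$ are nonzero and pairwise nonproportional.

For regular $\boldsymbol U$, complete $(\boldsymbol a_t)$ and $(\boldsymbol b_t)$ to bases, and put $\mathscr C_l=0$ for $l>r$. Expanding a variation in these bases gives

$$
\operatorname{im}J(\boldsymbol U)=\bigoplus_{l,l'}\boldsymbol a_l\otimes\boldsymbol b_{l'}\otimes V_{ll'}.\tag{5.1}
$$

Here $V_{tt}$, for $t\le r$, is the space of first-order variations of $\mathscr C_t$. In all other cases $V_{ll'}=\operatorname{span}\{\mathscr C_l,\mathscr C_{l'}\}$. Since any two of $\mathscr C_1,\dots,\mathscr C_r$ are independent, the same expansion shows that $\ker J(\boldsymbol U)$ is the tangent space to the rescalings. Moreover, for each $i$,

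$$
\text{every rank-one tensor in }\operatorname{span}_t\{\boldsymbol m_{i,t}(\boldsymbol U)\}\text{ is a multiple of some }\boldsymbol m_{i,t}(\boldsymbol U).\tag{5.2}
$$

This holds because the first factors of these tensors are independent, while the products of their remaining factors are pairwise nonproportional.

A multilinear form is *nonsingular* if its partial gradients do not all vanish at any tuple of nonzero vectors. We write $\mathscr E\times_i\boldsymbol w$ for the form of order $d-1$ obtained by contracting mode $i$ with $\boldsymbol w$. The next proof follows the classical idea of Bertini's theorem.

**Lemma 5.1.** *For almost every $\mathscr A$ the following holds. If $\boldsymbol U$ is regular with $r<R$ columns and $\mathscr E=[\![\boldsymbol U]\!]-\mathscr A$ is orthogonal to $\operatorname{im}J(\boldsymbol U)$, then for every $i$ there is $\boldsymbol w_i$ such that $\mathscr E\times_i\boldsymbol w_i$ is nonsingular.*

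*Proof.* First fix $\boldsymbol U$ and $i$, and put $\mathcal V=\operatorname{im}J(\boldsymbol U)$ and $\mathcal M=\operatorname{span}_t\{\boldsymbol m_{i,t}(\boldsymbol U)\}$. We choose $\boldsymbol w$, placed in mode $i$, such that

$$
\boldsymbol w\otimes\mathscr Z\in\mathcal V\iff\mathscr Z\in\mathcal M .
$$

By (5.1), we can take $\boldsymbol a_{r+1}$ for $i=1$ and $\boldsymbol b_{r+1}$ for $i=2$. For $i\ge3$, take $\boldsymbol w$ outside all subspaces spanned by at most two columns of $U_i$. These subspaces are proper by (1.2). To verify the equivalence, contract the $(l,l')$ summand of (5.1) with a functional that equals $1$ at $\boldsymbol w$ and vanishes on the columns of $U_i$ occurring in that summand. This shows that the $(l,l')$ component of $\mathscr Z$ vanishes unless $l=l'\le r$, in which case it is a multiple of $\boldsymbol m_{i,l}(\boldsymbol U)$.

By duality, $\mathscr E\mapsto\mathscr E\times_i\boldsymbol w$ maps $\mathcal V^\perp$ onto $\mathcal M^\perp$. We show that almost every form in $\mathcal M^\perp$ is nonsingular.

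By (5.2), these forms have only finitely many common zeros on the product of unit spheres. Away from the common zeros, evaluation is a submersion in the form. So for almost every form, $0$ is a regular value there, and no singular point occurs there. At each common zero, being singular is a proper linear condition on $\mathcal M^\perp$. Otherwise $\mathcal M$ would contain every tensor obtained by changing one factor of some $\boldsymbol m_{i,t}(\boldsymbol U)$, contrary to (5.2).

Thus the conclusion holds for almost every $\mathscr E\in\mathcal V^\perp$. Now let $\boldsymbol U$ vary, rescaled to have unit columns in modes $2,\dots,d$. These tuples form a manifold of dimension $r(\sum_in_i-d+1)=\dim\mathcal V$. The pairs $(\boldsymbol U,\mathscr E)$ with $\mathscr E\in\mathcal V^\perp$ therefore form a vector bundle of total dimension $\prod_in_i$. The exceptional pairs form a semialgebraic set that is null in every fiber, hence null. Its image under $(\boldsymbol U,\mathscr E)\mapsto[\![\boldsymbol U]\!]-\mathscr E$ is null. □

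**Lemma 5.2.** *Let $\mathcal S$ be a semialgebraic set of triples $(\mathscr A,\boldsymbol X,\boldsymbol U)$, where $\boldsymbol X$ is stationary for $\mathscr A$ and $\boldsymbol U$ is an optional auxiliary variable. For almost every $\mathscr A$, the following holds at each triple of $\mathcal S$ over $\mathscr A$ with $K=\nabla^2F(\boldsymbol X)\succeq0$. We have $\ker K\subseteq\ker J$, and every element of $\operatorname{im}J$ is the velocity of $[\![\boldsymbol X]\!]$ along a smooth curve in $\mathcal S$ through the triple.*

*Proof.* Split $\mathcal S$ into finitely many manifolds. Almost every $\mathscr A$ is a regular value of the projections from all of them. Then every $\dot{\mathscr A}$ is realized by a curve in $\mathcal S$ through the given triple. Differentiating $\nabla F=0$ along this curve gives $K\dot{\boldsymbol X}=J^\top\dot{\mathscr A}$.

Hence $\operatorname{im}J^\top\subseteq\operatorname{im}K$, that is, $\ker K\subseteq\ker J$. The velocity of $[\![\boldsymbol X]\!]$ is therefore $JK^\dagger J^\top\dot{\mathscr A}$. Since $K^\dagger$ is positive definite on $\operatorname{im}J^\top$, the range of $JK^\dagger J^\top$ is $\operatorname{im}J$. □

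**Proposition 5.3.** *For almost every $\mathscr A$, every second-order stationary point $\boldsymbol X$ has the following properties, where $\mathcal D=\{s:\mathscr T_s=0\}$.*

(i) *The columns outside $\mathcal D$ form a regular tuple, and $\boldsymbol m_{i,s}=0$ for all $i$ and all $s\in\mathcal D$.*

(ii) *The kernel of $\nabla^2F$ is spanned by the infinitesimal rescalings of the nonzero terms and by all variations of the columns in $\mathcal D$.*

(iii) *If $\mathcal D\ne\emptyset$, then for every $i$ there is $\boldsymbol w_i$ such that $\mathscr E\times_i\boldsymbol w_i$ is nonsingular.*

*Proof.* Exclude the null set of Lemma 5.1, and those of Lemma 5.2 for the finitely many sets $\mathcal S$ used below. Put $\mathscr Y=[\![\boldsymbol X]\!]$ and $K=\nabla^2F(\boldsymbol X)$.

*Step 1: for $i=1,2$, the row space of $Y_{(i)}$ equals $\operatorname{im}M_{-i}$.* One inclusion follows from $Y_{(i)}=X_iM_{-i}^\top$. If $Y_{(i)}$ has rank $n_i\ge R$, equality follows by counting dimensions.

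Otherwise choose $\boldsymbol w\notin\operatorname{im}Y_{(i)}$, and define $\mathcal S$ by fixing the rank of $Y_{(i)}$. By Lemma 5.2, $\boldsymbol w\boldsymbol m_{i,s}^\top$ is the velocity of a curve of matrices of constant rank through $Y_{(i)}$. Such a velocity maps $\ker Y_{(i)}$ into $\operatorname{im}Y_{(i)}$. Hence $\boldsymbol m_{i,s}\perp\ker Y_{(i)}$, as required.

Let $r$ be the CP rank of $\mathscr Y$. Rewriting $\mathscr Y$ with a basis chosen among the columns of $M_{-i}$ gives

$$
r\le\operatorname{rank}M_{-i}=\operatorname{rank}Y_{(i)}\le r,\qquad i=1,2 .
$$

So $\mathscr Y=[\![\boldsymbol U]\!]$ with $r$ nonzero terms $\boldsymbol a_t\circ\boldsymbol b_t\circ\mathscr C_t$, where $U_1,U_2$ have rank $r$. Complete their columns to bases. With $\mathscr C'_s=\boldsymbol x_{3,s}\circ\cdots\circ\boldsymbol x_{d,s}$, we have shown that

$$
\boldsymbol x_{2,s}\circ\mathscr C_s'\in\operatorname{span}_t\{\boldsymbol b_t\circ\mathscr C_t\},\qquad \boldsymbol x_{1,s}\circ\mathscr C_s'\in\operatorname{span}_t\{\boldsymbol a_t\circ\mathscr C_t\}.\tag{5.3}
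$$

*Step 2: $\boldsymbol U$ is regular.* Suppose that $\mathscr C_1$ and $\mathscr C_2$ are proportional. After moving scalars into $\boldsymbol a_2$, we may assume that $\boldsymbol u_{j,1}=\boldsymbol u_{j,2}$ for $j\ge3$. Define $\mathcal S$ by these equalities and by $[\![\boldsymbol X]\!]=[\![\boldsymbol U]\!]$.

Let $\ell$ be a linear functional with $\ell(\mathscr C_1)=0$. To any tensor, associate the $2\times2$ matrix obtained by applying $\ell$ to the coefficients of $\boldsymbol a_l\circ\boldsymbol b_{l'}$, $l,l'\in\{1,2\}$. Along a curve in $\mathcal S$, the velocity of $[\![\boldsymbol U]\!]$ has the matrix $\ell(\dot{\mathscr C}_1)I$. By Lemma 5.2, every element of $\operatorname{im}J(\boldsymbol X)$ thus gives a multiple of $I$.

On the other hand, the coefficient of $\boldsymbol a_1\circ\boldsymbol b_1$ is nonzero in $\mathscr Y$, and hence in some $\mathscr T_s$. By (5.3), $\mathscr C'_s$ is proportional to $\mathscr C_1$. Replacing $\boldsymbol x_{3,s}$ in $\mathscr T_s$ by an independent vector gives an element of $\operatorname{im}J(\boldsymbol X)$ whose matrix, for a suitable $\ell$, has rank one. This is a contradiction.

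*Step 3: proof of* (i) *and* (iii). By (5.2) and (5.3), every nonzero $\mathscr T_s$ is a multiple of a term of $\boldsymbol U$. Each term of $\boldsymbol U$ occurs in this way, because the $\mathscr T_s$ sum to $\mathscr Y$. If $r=R$, this proves (i) with $\mathcal D=\emptyset$.

Let $r<R$. Since $\operatorname{im}J(\boldsymbol U)\subseteq\operatorname{im}J(\boldsymbol X)\perp\mathscr E$, Lemma 5.1 gives (iii). In particular,

$$
\boldsymbol m_{i,s}\ne0\quad\Longrightarrow\quad Q_{ij}^s\ne0\ \text{ for some } j\ne i.\tag{5.4}
$$

Suppose that $M_{-i}\boldsymbol\xi=0$. Let $v$ be the variation $\boldsymbol w\boldsymbol\xi^\top$ of the block $X_i$, with $\boldsymbol w$ arbitrary. Then $Jv=0$ and $\langle Qv,v\rangle=0$. Since $K\succeq0$, it follows that $Qv=Kv=0$. Thus

$$
M_{-i}\boldsymbol\xi=0\quad\Longrightarrow\quad\xi_sQ_{ij}^s=0\ \text{ for all } s\text{ and all }j\ne i.\tag{5.5}
$$

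By (5.4) and (5.5), the nonzero columns of $M_{-1}$ are independent. So each term of $\boldsymbol U$ occurs exactly once. If $s\in\mathcal D$ and $\boldsymbol m_{i,s}\ne0$, then $\boldsymbol x_{i,s}=0$, and so $\boldsymbol m_{j,s}=0$ for all $j\ne i$. Then (5.5) gives $Q^s_{ji}=0$ for all $j\ne i$, contrary to (5.4). This proves (i).

*Step 4: proof of* (ii). By (i), the space described in (ii) is $\ker J$, which contains $\ker K$ by Lemma 5.2. Conversely, rescaling preserves stationarity, so infinitesimal rescalings lie in $\ker K$. A variation $v$ of one vector $\boldsymbol x_{i,s}$, $s\in\mathcal D$, satisfies $\langle Kv,v\rangle=\|Jv\|^2=0$, so it also lies in $\ker K$. □

## 6 Convergence Analysis

Lemma 6.1 records the standard Łojasiewicz argument [1, 3, 20, 21], and Theorem 6.2 weakens its hypothesis. Lemma 6.3 quantifies the repulsion caused by negative curvature. Lemmas 6.4 and 6.5 deal with limits that have zero terms. Theorem 6.6 combines these results. Throughout,

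$$
\phi_k=F(\boldsymbol X^{(k)})-\lim_jF(\boldsymbol X^{(j)}),\qquad\delta_k=(\phi_k-\phi_{k+1})^{1/2}.
$$

**Lemma 6.1.** *Assume* (S1). *If $\{\boldsymbol X^{(k)}\}$ has an accumulation point $\boldsymbol X^*\in\Omega$, then it has finite length and converges to $\boldsymbol X^*$, which is stationary. Let $\theta$ be an exponent in* (2.1) *at $\boldsymbol X^*$. The convergence is R-linear if $\theta=1/2$. Otherwise $\|\boldsymbol X^{(k)}-\boldsymbol X^*\|=O(k^{-\nu})$, where $\nu=(1-\theta)/(2\theta-1)$.*

*Proof.* Let $k$ be large and $\boldsymbol X^{(k)}$ close to $\boldsymbol X^*$. By Proposition 4.1 and induction on $i$, every update of sweep $k$ has $\hat H\succeq cI$, and its increment and partial gradient are $O(\delta_k)$. Hence $\|\nabla F(\boldsymbol X^{(k)})\|\le C\delta_k$, so $\boldsymbol X^*$ is stationary and $\phi_k^\theta\le C\delta_k$. By concavity,

$$
\|\boldsymbol X^{(k+1)}-\boldsymbol X^{(k)}\|\le C\delta_k\le C(\phi_k^{1-\theta}-\phi_{k+1}^{1-\theta}).
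$$

Summation shows that the iterates eventually remain near $\boldsymbol X^*$, with remaining length at most $C\phi_k^{1-\theta}$. The rates follow from $\phi_k-\phi_{k+1}\ge c\phi_k^{2\theta}$. □

**Theorem 6.2** (Exact criterion for convergence)**.** *Let $\alpha>0$ and $d\le6$, and assume* (S1). *For every $R$, $\mathscr A$ and $\boldsymbol X^{(0)}$, the sequence $\{\boldsymbol X^{(k)}\}$ converges to a stationary point if and only if the terms $\mathscr T_s$ remain bounded over all block updates.*

*Proof.* Necessity is clear. Suppose that $\|\mathscr T_s\|\le B^d$ throughout, with $B\ge1$. By Lemma 6.1 it suffices to bound $L_k^2=1+\|\boldsymbol X^{(k)}\|^2$. We may assume that all $\phi_k>0$, since otherwise the iteration stops.

*Growth of $L_k$.* Let $\boldsymbol g_{i,s}=E_{(i)}\boldsymbol m_{i,s}$ be column $s$ of $\nabla_iF$. In sweep $k$, Proposition 4.1 bounds $\|\Delta\|$, $\|\mathscr E^+-\mathscr E\|$ and $\|\nabla_iF\hat H^{-1/2}\|$ by $C\delta_k$. Hence, just before update $i$,

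$$
\|\boldsymbol g_{i,s}\|\le C\delta_k(1+\|\boldsymbol m_{i,s}\|).\tag{6.1}
$$

As in the balancing identities for gradient flows [7], the number $\psi_s=\langle\mathscr E,\mathscr T_s\rangle=\langle\boldsymbol g_{i,s},\boldsymbol x_{i,s}\rangle$ does not depend on $i$. Some $i$ has $\|\boldsymbol x_{i,s}^{(k)}\|\le B$, and just before that update (6.1) gives $|\psi_s|\le C\delta_k$.

Let $\Delta_s$ denote column $s$ of $\Delta$. Each update changes $\psi_s$ by

$$
\langle\mathscr E^+-\mathscr E,\mathscr T_s^+\rangle+\langle\boldsymbol g_{i,s},\Delta_s\rangle .
$$

This is $O(\delta_k)$ by (6.1), because $\|\boldsymbol m_{i,s}\|\|\Delta_s\|=\|\mathscr T_s^+-\mathscr T_s\|$ is bounded. So $\psi_s=O(\delta_k)$ during the whole sweep.

By (4.1) and $\|\hat H^{-1/2}M_{-i}^\top\|\le1$, we have $\Delta_s=-\tau\boldsymbol g_{i,s}+O(\delta_k\|\boldsymbol m_{i,s}\|)$. Thus $\langle\Delta_s,\boldsymbol x_{i,s}\rangle=O(\delta_k)$, and

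$$
L_{k+1}^2-L_k^2\le C\delta_k.\tag{6.2}
$$

*A bounded rescaling.* Fix $k\ge1$, and write $L=L_k$ and $\bar\delta=\delta_{k-1}+\delta_k$. For each $s$, the intermediate value theorem gives numbers $\gamma_{i,s}\in[\|\boldsymbol x_{i,s}^{(k)}\|/B,\,L]$ with $\prod_i\gamma_{i,s}=1$. The rescaled point $\boldsymbol Z$ with columns $\boldsymbol x_{i,s}^{(k)}/\gamma_{i,s}$ lies in a fixed compact set. We claim that

$$
\|\nabla F(\boldsymbol Z)\|\le CL^2\bar\delta.\tag{6.3}
$$

This is clear if $L^2\bar\delta\ge1$, so assume that $L^2\bar\delta<1$.

Fix $s$, and let $\gamma_{l,s}$ be the smallest of the $\gamma_{i,s}$. For $i\ne l$,

$$
\gamma_{i,s}^2\ge\gamma_{i,s}\gamma_{l,s}\ge L^{2-d}\ge L^{-4}.
$$

Given $j$, let $\boldsymbol Y$ be the point just before update $j$, taken in sweep $k$ if $j\le l$ and in sweep $k-1$ if $j>l$. Then $Y_l=X_l^{(k)}$. The other blocks and the residual differ from those at $\boldsymbol X^{(k)}$ by $O(\bar\delta)$. Consequently,

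$$
\gamma_{j,s}\boldsymbol m_{j,s}(\boldsymbol Y)=\boldsymbol m_{j,s}(\boldsymbol Z)+O(L^2\bar\delta),
$$

and this vector is bounded. Together with (6.1), this yields

$$
\|\boldsymbol g_{j,s}(\boldsymbol Z)\|\le\gamma_{j,s}\|\boldsymbol g_{j,s}(\boldsymbol Y)\|+CL^2\bar\delta\le CL^2\bar\delta ,
$$

which proves (6.3).

*Conclusion.* Since $F(\boldsymbol Z)=F(\boldsymbol X^{(k)})$, the compact form of (2.1) gives $\phi_k^\theta\le CL_k^2\bar\delta$ for large $k$. The same bound holds for $\phi_{k-1}^\theta\le\phi_k^\theta+\delta_{k-1}^{2\theta}$. By (6.2),

$$
\log\frac{L_{k+1}^2}{L_k^2}\le C\frac{\delta_k}{L_k^2}\le C\frac{\bar\delta^2}{\phi_{k-1}^\theta}\le C\big(\phi_{k-1}^{1-\theta}-\phi_{k+1}^{1-\theta}\big).
$$

The right-hand side is summable, so $L_k$ is bounded. □

The next two lemmas concern a descent system (4.2) and its orbits $z_{k+1}=\Phi_k(z_k)$ in $\mathcal B$. Define the Lipschitz functions

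$$
g=\|\nabla f\|,\qquad h=\max\{0,-\lambda_{\min}(K)\}.
$$

We have $g(z)\le C\|\Phi_k(z)-z\|$. Hence, if $z$, $z'$ and $\Phi_k(z)$ lie in the ball $B(\bar z,\xi)$, the Lipschitz bounds give

$$
\Phi_k(z')-\Phi_k(z)=\big(I-G_k(\bar z)K(\bar z)\big)(z'-z)+O(\xi\|z'-z\|).\tag{6.4}
$$

As in [14], we use the Hessian form as a Lyapunov function. Here the estimate must be uniform as $h\to0$.

**Lemma 6.3.** *There are $c_1,c_2,C>0$ with the following property. Let $\bar z\in\mathcal B$ and $\bar h=h(\bar z)>0$. Suppose that two orbits lie in $B(\bar z,c_1\bar h)$ at times $k,\dots,k+t$, and that their difference $v$ at time $k$ satisfies $\langle K(\bar z)v,v\rangle\le-\frac12\bar h\|v\|^2$. Then $\|v\|\le Ce^{-c_2\bar ht}$.*

*Proof.* Write $K=K(\bar z)$, and let $\Lambda\ge2$ be a constant to be chosen. The $N+1$ intervals $[-\Lambda\eta,-\eta/2)$ with $\eta=\frac14\bar h(2\Lambda)^{-j}$, $0\le j\le N$, are disjoint. Fix one that contains no eigenvalue of $K$. Then every eigenvalue satisfies $\lambda\ge-\eta/2-\lambda^2/(\Lambda\eta)$. So the form $\varphi(v)=\langle Kv,v\rangle+\eta\|v\|^2$ obeys

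$$
\|Kv\|^2\ge\Lambda\eta\Big(\frac\eta2\|v\|^2-\varphi(v)\Big).\tag{6.5}
$$

If $c_1$ is small in terms of $\Lambda$, then (6.4) shows that consecutive differences satisfy $v^+=v-GKv+e$ with $\|e\|\le\eta\|v\|$. By (4.2),

$$
\varphi(v^+)\le\varphi(v)-c\|Kv\|^2+C\eta\|v\|\big(\|Kv\|+\eta\|v\|\big),
$$

where $c,C$ do not depend on $\Lambda$. If $\varphi(v)\le0$, then $\eta\|v\|\le\sqrt{2/\Lambda}\,\|Kv\|$ by (6.5). Fixing $\Lambda$ large and using (6.5) again, we obtain

$$
\varphi(v^+)\le\varphi(v)-\frac c2\|Kv\|^2\le(1+c'\bar h)\varphi(v).
$$

At time $k$ we have $-\varphi\ge\frac14\bar h\|v\|^2$, and at time $k+t$ we have $-\varphi\le C\bar h$. Thus $\|v\|^2\le C(1+c'\bar h)^{-t}$. Since $\bar h$ is bounded, the claim follows. □

The idea of the next lemma is Liouville's: a map that nearly preserves volume cannot push a set of positive measure quickly into a null set.

**Lemma 6.4.** *Consider a descent system under which preimages of null sets are null. Suppose that $z=(p,\sigma,u)$, that $f$ does not depend on $\sigma$, and that $K(0)=\operatorname{diag}(I,0,0)$. The variables $p,\sigma$ may be absent. Suppose also that, on $\mathcal B$,*

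$$
\|K_{pu}\|+\|K_{uu}\|\le Ch,\quad\|(G_k)_{up}\|\le C(h+g),\quad\big|\operatorname{tr}\big((G_k)_{uu}K_{uu}\big)\big|\le C(h^2+g).\tag{6.6}
$$

*Let $\nu>0$, and let $\mathcal N$ be a finite union of proper affine subspaces of the $u$-space. Then there is $\rho>0$ such that the points $z_0$ with*

$$
\|z_0\|+\sum_k\|z_{k+1}-z_k\|\le\rho,\qquad\operatorname{dist}(u_k,\mathcal N)=O(k^{-\nu})\tag{6.7}
$$

*form a null set. The same $\rho$ works for every starting time.*

*Proof.* The constants that determine $\rho$ below depend only on $\nu$ and on the uniform constants of the system.

Suppose that the set has positive measure. Pass to a subset of positive measure on which the constant in $O(k^{-\nu})$ is uniform, and on which each $G_k$ is differentiable at $z_k$. By Fubini's theorem, this subset meets some slice $\{p=\text{const}\}$ in a set $S$ of positive measure within the slice. Write $\pi z=(\sigma,u)$, $h_k=h(z_k)$ and $g_k=g(z_k)$. Then $h_k\le C\rho$ and $\sum_kg_k\le C\rho$.

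*Step 1: slopes.* By (6.6), on $B(0,\rho)$,

$$
I-G_kK=\begin{pmatrix}B_k+O(\rho)&0&O(h)\\O(1)&I&O(h)\\O(h+g)&0&I+\Xi\end{pmatrix},\qquad\|\Xi\|\le Ch,\quad|\operatorname{tr}\Xi|\le C(h^2+g),\tag{6.8}
$$

where $B_k=I-G_k(0)_{pp}$. The $pp$ block of (4.2) at $0$ reads $I-B_k^\top B_k\succeq cI$. So $\|B_k\|\le q_0<1$. Fix $q\in(q_0,1)$.

Define the slope of a vector by $\kappa(v)=\|v_p\|/\|\pi v\|$. Let $v^+=(I-G_kK)(\bar z)v+e$, where $\|\bar z\|\le\rho$, $\|e\|\le\xi\|v\|$ and $\xi\le C\rho$. If $\kappa(v)\le1$, then (6.8) gives

$$
\|v_p^+\|\le(q_0+C\rho)\|v_p\|+C(h(\bar z)+\xi)\|\pi v\|,\qquad\|\pi v^+\|\ge(1-C\kappa(v)-C\rho)\|\pi v\|.
$$

So, if $\kappa(v)$ and $\rho$ are below a fixed small constant, then $\pi v^+\ne0$ and

$$
\kappa(v^+)\le q\,\kappa(v)+C(h(\bar z)+\xi).\tag{6.9}
$$

Differences of points of $S$ have slope zero. By (6.4) with $\bar z=0$ and induction, the differences of their orbits have slope at most $C\rho$ at all times. In particular, the map $y_k:z_0\mapsto\pi z_k$ is injective on $S$.

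*Step 2: volumes.* Along an orbit, $D\Phi_k=I-G_kK+O(g_k)$. By (6.9), the tangent space of the slice is carried at time $k$ to a graph $v_p=\Theta_kv_\sigma+\Psi_kv_u$. Its largest slope $\kappa_k$ satisfies

$$
\kappa_0=0,\qquad\kappa_{k+1}\le q\kappa_k+C(h_k+g_k),\qquad\kappa_k\le C\rho.
$$

Apply $D\Phi_k$ to $(\Theta_k\zeta,\zeta,0)$, where $\|\zeta\|=1$. The image has $\pi$-component $(\zeta,0)+O(\|\Theta_k\|+g_k)$, and its $p$-component has norm at most $(q_0+C\rho)\|\Theta_k\|+Cg_k$. The image lies in the next graph, whose slope is $O(\rho)$. Hence, for small $\rho$,

$$
\|\Theta_{k+1}\|\le q\|\Theta_k\|+Cg_k .
$$

Put $\Sigma_n=\sum_{k<n}h_k^2$. The two recursions give $\sum_k\|\Theta_k\|\le C$ and $\sum_{k<n}\kappa_k^2\le C(1+\Sigma_n)$.

Let $T_k$ be the map $\pi v\mapsto\pi D\Phi_kv$ on the graph. By (6.8),

$$
\|T_k-I\|\le C(\kappa_k+h_k+g_k),\qquad|\operatorname{tr}(T_k-I)|\le C(\|\Theta_k\|+\kappa_kh_k+h_k^2+g_k).
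$$

Since $\log\det T_k=\operatorname{tr}(T_k-I)+O(\|T_k-I\|^2)$, we get $\det Dy_n\ge c\,e^{-C_0\Sigma_n}$ for a constant $C_0>0$. Set $\gamma=\nu/(2C_0)$. For measurable $S'\subseteq S$, the area formula now gives

$$
\Sigma_k\le\gamma\log n\ \text{ on }S'\quad\Longrightarrow\quad|S'|\le Cn^{\nu/2}|y_k(S')|.\tag{6.10}
$$

By (6.7), $|y_n(S)|=O(n^{-\nu})$. So the part of $S$ where $\Sigma_n\le\gamma\log n$ has measure $O(n^{-\nu/2})$.

*Step 3: the other orbits linger near negative curvature.* Let $n$ be large and $\Sigma_n>\gamma\log n$. Let $n'\le n$ be the first index with $\Sigma_{n'}>\gamma\log n$. Fix $0<c_3\le c_1/4$ with $c_3\operatorname{Lip}(h)\le1/2$.

Divide $0,\dots,n'-1$ into consecutive windows. A window starting at $k$ contains $k$ and continues through the following indices $j$ as long as $\|z_j-z_k\|<c_3h_k$. Within it, $h_j\le2h_k$. By the length bound in (6.7), the values $h_k$ at the starts of the windows sum to at most $C\rho$. So $\Sigma_{n'}\le C\rho\max(h_k\ell)$, where $\ell$ is the length of the window starting at $k$. Some window therefore satisfies

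$$
h_k\ell\ge\Gamma\log n,\qquad\Gamma=\gamma/(C\rho).
$$

In particular, $h_k\ge1/n$ and $\ell\ge4$.

Fix a $(c_3/n)$-net of $B(0,\rho)$ with $O(n^N)$ points. Let $\bar z$ be a net point nearest to $z_k$, and put $\bar h=h(\bar z)\ge h_k/2$ and $t=\lfloor(\ell-1)/2\rfloor$. Then

$$
z_k,\dots,z_{k+2t}\in B(\bar z,c_1\bar h),\qquad\bar ht\ge\frac\Gamma8\log n,\qquad\Sigma_{k+t}\le\gamma\log n.\tag{6.11}
$$

There are $O(n^{N+2})$ possible triples $(k,t,\bar z)$.

*Step 4: few orbits linger.* Fix such a triple, and let $S'$ be the part of $S$ where (6.11) holds. By (6.4) and (6.9), differences of orbits from $S'$ have slope at most $q^t+C\bar h$ at time $k+t$. This is $O(\bar h)$, because $t\ge1/\bar h$.

Let $w$ be a unit eigenvector of $K(\bar z)$ for the eigenvalue $-\bar h$. The equation $K_{pp}w_p+K_{pu}w_u=-\bar hw_p$ gives $\|w_p\|\le C\bar h$. Suppose that a difference $v$ at time $k+t$ has $\pi v=\lambda\pi w$. Then $\|v-\lambda w\|\le C\bar h|\lambda|$, and for small $\rho$,

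$$
\langle K(\bar z)v,v\rangle=\lambda^2\big(-\bar h+O(\bar h^2)\big)\le-\tfrac12\bar h\|v\|^2 .
$$

Lemma 6.3 gives $\|v\|\le Cn^{-c_2\Gamma/8}$. So the bounded set $y_{k+t}(S')$ meets every line parallel to $\pi w$ in a set of at most this diameter. Fubini's theorem and (6.10) yield $|S'|\le Cn^{\nu/2-c_2\Gamma/8}$.

Altogether,

$$
|S|=O\big(n^{-\nu/2}+n^{N+2+\nu/2-c_2\Gamma/8}\big).
$$

If $\rho$ is small enough, both exponents are negative. Letting $n\to\infty$ gives $|S|=0$, a contradiction. □

Now let $\boldsymbol X^*$ be a second-order stationary point as in Proposition 5.3. We introduce *adapted coordinates* $(p,\sigma,u)$ near it. Let $u$ be the displacement of the columns in $\mathcal D$. For the other columns, move from $\boldsymbol X^*$ by a vector $p$ in a fixed complement of the infinitesimal rescalings, and then apply a rescaling with logarithmic parameters $\sigma$. In these coordinates $f$ does not depend on $\sigma$. By Proposition 5.3(ii), a linear change of $p$ gives $K(0)=\operatorname{diag}(I,0,0)$.

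**Lemma 6.5.** *Let $\alpha>0$, assume* (S2), *and suppose that $\mathcal D\ne\emptyset$. Then the sweeps satisfy* (6.6) *in adapted coordinates near $\boldsymbol X^*$.*

*Proof.* Put $\mu=\max\{\|\boldsymbol m_{i,s}\|:1\le i\le d,\ s\in\mathcal D\}$, which vanishes at $\boldsymbol X^*$. The columns of $J$ belonging to $u$ are $O(\mu)$, and $Q$ does not couple different terms. Hence

$$
K_{pu}=O(\mu),\qquad K_{uu}=Q_{uu}+O(\mu^2).
$$

By Proposition 5.3(iii) and compactness, the following holds near $\boldsymbol X^*$: at every tuple of unit vectors, some partial gradient of $\mathscr E\times_i\boldsymbol w_i$ has norm at least $c$. If $\mu=\|\boldsymbol m_{i,s}\|>0$, apply this to the normalized vectors $\boldsymbol x_{j,s}$, $j\ne i$. For some $j$ we obtain $\|Q^s_{ij}\|\ge c\mu/\|\boldsymbol x_{j,s}\|$. Thus $\|Q_{uu}\|\ge c\mu$.

The symmetric matrix $Q_{uu}$ has zero diagonal, so $\lambda_{\min}(Q_{uu})\le-\|Q_{uu}\|/N$. It follows that $h\ge\|Q_{uu}\|/N-C\mu^2$. On a small ball, therefore,

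$$
\mu+\|K_{pu}\|+\|K_{uu}\|\le Ch.\tag{6.12}
$$

Next consider the rows belonging to $u$ of the matrix $W_k$ from Proposition 4.2. All intermediate points of the sweep are within $O(g)$ of its start. By (4.1) and (6.12), these rows equal $(0,\operatorname{diag}(\tau^{-1}))+O(h+g)$, where $\tau$ depends on the mode. The same rows of $W_k^{-1}$ therefore equal $(0,\operatorname{diag}(\tau))+O(h+g)$.

The outer factors in (4.3) are block diagonal and act as the identity on $u$. Hence

$$
(G_k)_{up}=O(h+g),\qquad(G_k)_{uu}=\operatorname{diag}(\tau)+O(h+g).
$$

The diagonal entries of $K_{uu}$ are $O(\mu^2)$. So $\operatorname{tr}((G_k)_{uu}K_{uu})=O(\mu^2+(h+g)h)=O(h^2+g)$. □

**Theorem 6.6** (Linear convergence to local minimizers)**.** *Assume* (1.2) *and* (S2). *For almost every tensor $\mathscr A$, the following holds for almost every $\boldsymbol X^{(0)}$. If $\{\boldsymbol X^{(k)}\}$ has an accumulation point $\boldsymbol X^*\in\Omega$, then $\boldsymbol X^*$ is a regular tuple and a nondegenerate local minimizer of* (1.1), *and*

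$$
\|\boldsymbol X^{(k)}-\boldsymbol X^*\|\le Cq^k\quad\text{for some }C>0,\ q\in(0,1).
$$

*In particular, HRAEN and RALS either satisfy $\|\boldsymbol X^{(k)}\|\to\infty$ or converge in this way. For $d\le6$, the first alternative occurs only when the rank-one terms are unbounded.*

*Proof.* Take $\mathscr A$ as in Proposition 5.3. By Lemma 6.1, the sequence has finite length and converges to the stationary point $\boldsymbol X^*$. We exclude two kinds of limits.

*Limits with a negative Hessian eigenvalue.* Around each such point of $\Omega$, Proposition 4.2(ii) and Lemma 6.3 with $\bar z=0$ provide a small open ball. Consider the points whose orbits stay in this ball from a given time $k_0$ on. Letting $t\to\infty$ in Lemma 6.3 shows that each line parallel to a fixed lowest eigenvector contains at most one of them. So they form a null set.

Countably many of these balls cover all limits of this kind. Taking the union over the balls and over $k_0$, and using Proposition 4.2(i), we find that only a null set of starting points has such a limit.

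*Second-order stationary limits with zero terms.* At such a point the $H_i$ are singular, so the point lies in $\Omega$ only if $\alpha>0$. Fix $\mathcal D\ne\emptyset$ and $s\in\mathcal D$. Let $\mathcal Z$ be the set of second-order stationary points whose zero terms are indexed by $\mathcal D$.

Around a point of $\mathcal Z$, take adapted coordinates and a neighborhood on which (2.1) holds with some $\theta\in(1/2,1)$. All stationary points in this neighborhood have the same value of $F$, so the same $\theta$ is valid at each of them. Put $\nu=(1-\theta)/(2\theta-1)$ and $\mathcal N=\bigcup_i\{\boldsymbol x_{i,s}=0\}$. Lemmas 6.4 and 6.5 give a radius $\rho$, which we take small enough for $B(0,\rho)$ to lie in the neighborhood.

By Lemma 6.1, a sequence converging to a point of $\mathcal Z\cap B(0,\rho/2)$ satisfies (6.7) from some time on. By Lemma 6.4 and Proposition 4.2(i), its starting point lies in a null set. Countably many of these balls cover $\mathcal Z$, and there are finitely many sets $\mathcal D$.

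*The remaining limits.* For almost every starting point, the limit is therefore second-order stationary with $\mathcal D=\emptyset$. By Proposition 5.3, it is regular and is a nondegenerate local minimizer. In adapted coordinates, $f$ depends on $p$ alone and has a positive definite Hessian in $p$. So (2.1) holds with $\theta=1/2$, and Lemma 6.1 gives the linear rate.

For $\alpha>0$, $\Omega$ is the whole space, so an accumulation point in $\Omega$ exists unless $\|\boldsymbol X^{(k)}\|\to\infty$. The last assertion follows from Theorem 6.2. □

**Remark 6.7.** If some $H_i$ is singular, then $[\![\boldsymbol X]\!]$ has rank at most $R-1$. A bounded HAEN sequence therefore satisfies the hypothesis of Theorem 6.6 once its objective value falls below the infimum of (1.1) with $R-1$ components.

## 7 Two Examples

**Example 7.1** (The step-size range)**.** The range in [21, Theorems 5.7 and 5.8] permits any constants $0<\beta<1/\lambda_{\max}(\hat H)$ and $0<\omega<2/(1-\beta\lambda_{\max}(H_i))$ when these eigenvalues stay constant. Take a $2\times2\times2$ problem with $R=2$ and

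$$
\mathscr A=8\,\boldsymbol e_1\circ\boldsymbol e_1\circ\boldsymbol e_1,\qquad X_i^{(0)}=\operatorname{diag}(2,1),\qquad\alpha=1,\quad\beta=\tfrac1{18},\quad\omega=\tfrac92 .
$$

Whenever all factors have the form $\operatorname{diag}(2,\pm1)$, we have $H_i=\operatorname{diag}(16,1)$. So the step-sizes lie in the stated range, which is $\beta<1/17$ and $\omega<18$. Moreover, $\nabla_iF=\operatorname{diag}(0,(X_i)_{22})$ and $P_{22}=2$. Hence $X_i^{(k)}=\operatorname{diag}(2,(-1)^k)$, which is bounded and does not converge. This is why (S1) bounds $\omega(1-\beta\lambda)$ at every nonzero eigenvalue.

**Example 7.2** (Divergence cannot be omitted)**.** For $2\times2\times2$ tensors and $R=2$, a regular tuple has $\dim\operatorname{im}J=8$. So a regular stationary point has $\mathscr E=0$. By Theorem 6.6, for almost every tensor and starting point, an HRAEN run with bounded terms converges linearly to an exact decomposition. The tensors of real rank three have positive measure [6] and admit no such decomposition. For almost all of them, almost every run tends to infinity.

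## 8 Concluding Remarks

Under (1.2), for almost all data and starting points, divergence is the only obstruction to linear convergence of HRAEN and RALS to a local minimizer. For orders three to six, divergence requires unbounded rank-one terms. The minimizer need not be global, and the rate constants depend on the run.

Three cases are not covered. Theorem 6.6 does not treat formats outside (1.2), where our classification of stationary points does not apply. It also excludes plain ALS, for which $I-H_iP=0$ almost everywhere and (S2) fails. Finally, we do not know whether Theorem 6.2 holds for $d\ge7$.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

[2] E.M. Achour, U.L. Hryniewicz and M. Westdickenberg, Avoidance of non-strict saddle points by blow-up, arXiv:2511.23268.

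[3] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009) 5–16.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] J.D. Carroll and J.J. Chang, Analysis of individual differences in multidimensional scaling via an N-way generalization of "Eckart-Young" decomposition, *Psychometrika* 35 (1970) 283–319.

[6] V. de Silva and L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, *SIAM J. Matrix Anal. Appl.* 30 (2008) 1084–1127.

[7] S.S. Du, W. Hu and J.D. Lee, Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, in: *Advances in Neural Information Processing Systems* 31, 2018.

[8] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

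[9] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.

[10] R.A. Harshman, Foundations of the PARAFAC procedure, *UCLA Working Papers in Phonetics* 16 (1970) 1–84.

[11] N. Hu, M.A. Iwen, D. Needell and R. Wang, Convergence of the alternating least squares algorithm for CP tensor decompositions, arXiv:2505.14037.

[12] S. Hu and G. Li, Convergence rate analysis for the higher order power method in best rank one approximations of tensors, *Numer. Math.* 140 (2018) 993–1031.

[13] S. Hu and K. Ye, Generic linear convergence for algorithms of non-linear least squares over smooth varieties, arXiv:2503.06877.

[14] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019) 311–337.

[15] N. Li, S. Kindermann and C. Navasca, Some convergence results on the regularized alternating least-squares method for tensor decomposition, *Linear Algebra Appl.* 438 (2013) 796–812.

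[16] A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.

[17] E. Song, Z. Shen and Q. Shi, Block coordinate descent only converge to minimizers, arXiv:1710.09047.

[18] A. Uschmajew, Local convergence of the alternating least squares algorithm for canonical tensor approximation, *SIAM J. Matrix Anal. Appl.* 33 (2012) 639–652.

[19] X. Wang, C. Navasca and S. Kindermann, On accelerating the regularized alternating least-squares algorithm for tensors, *Electron. Trans. Numer. Anal.* 48 (2018) 1–14.

[20] Y. Yang, On global convergence of alternating least squares for tensor approximation, *Comput. Optim. Appl.* 84 (2023) 509–529.

[21] J. Zhang and Y. Yang, Hybrid alternating extra-gradient and Newton's method for tensor decomposition, *Pac. J. Optim.* 18 (2022) 469–495.
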